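# Optimal Transport as a Way out of Barren Plateaus: Polynomial-Time Training of Latent-Conditioned Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-conditioned parameterized quantum circuits (LPQCs) can represent every distribution over quantum states, but their trainability has been established only at specially chosen initial points. We prove a global convergence theorem for circuits of any polynomial depth whose trainable rotation layers alternate with frozen random blocks. The target is any ensemble generated by a Lipschitz map from a latent space of fixed dimension to the circuit angles, provided that the map passes through zero. From any initialization, noisy gradient descent on the Wasserstein loss, with a weak angle decay, learns the target from polynomially many measurements of unlabeled samples. Training the same circuit variationally on one typical member takes exponentially many measurements. The mechanism is the updating of the transport plan, which turns every poor stationary point into a strict saddle. For $K$ angles and latent dimension $d$, the training cost is $K^{\Theta(d)}$. We also bound the angle gradient from below along the training trajectories of bias-free networks. For an arbitrary ansatz, we show that local trainability implies global trainability of a capped loss.

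## I. Introduction

A generative model for quantum data promises to replace many separate state preparations with one training run. Tran, Chinzei, Endo, and Oshima [1] proposed LPQCs for this purpose. A classical network converts a latent variable into circuit angles, and training minimizes an optimal transport loss between generated and observed states. They proved that the model is universal in the 1-Wasserstein distance.

Whether the model can be trained is a separate question. Deep circuits exhibit barren plateaus [2], and earlier work on ensemble learning avoided the fidelity as a transport cost for this reason [3]. Ref. [1] observed larger gradients in LPQCs and conjectured that the low latent dimension is responsible. Its guarantees rest on small-angle initialization [4]. It left open both the rest of the training trajectory and the regime in which the angles spread over a range of order one.

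We prove that, for a broad family of deep circuits, training reaches the target in polynomial time, with no restriction to small angles. In this family, learning a whole ensemble variationally is exponentially easier than learning one of its members.

The reason lies in the transport plan. Suppose that one data state is still unfitted and that a spare model state sits near a fitted one. The plan can shift the fitted model states one place each along a chain of data states that ends at the unfitted state. Infidelity is quadratic at short distances, so the shift is cheap when the data are dense, and it gains almost a full unit of fidelity. Every model state in the chain then has a nearby target. The optimizer does not need to know the chain, because solving the transport problem finds it.

## II. Preliminaries

We consider pure $n$-qubit states $|\psi(x)\rangle=U(x)|0^n\rangle$ with $x\in\mathbb R^K$. Each angle enters exactly one Pauli rotation $e^{-ix_kP_k/2}$. We write $F(x,y)=|\langle\psi(x)|\psi(y)\rangle|^2$, and $\mathcal W_1$ denotes the 1-Wasserstein distance for the trace distance $\sqrt{1-F}$. Vector norms are Euclidean. Replacing the gates one at a time gives

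$$\sqrt{1-F(x,y)}\le \tfrac12\sqrt K\,\|x-y\|. \tag{1}$$

*The learning task.*—The latent space is $[0,1]^d$, with a prior density $r\ge r_0>0$. A generator $f:[0,1]^d\to\mathbb R^K$ is *anchored* if $f(z_0)=0$ for some $z_0$. Every bias-free tanh network is anchored. The target $Q$ is the law of $\psi(f(z))$, $z\sim r$, for an unknown anchored $\Lambda$-Lipschitz generator with $\Lambda\ge1$. A spread of order one in every angle corresponds to $\Lambda$ of order $\sqrt K$.

The data are the states $\psi(y_j)$, where $y_j=f(z_j)$ and $z_1,\dots,z_N$ are independent draws from $r$. Neither $z_j$ nor $y_j$ is revealed. A *fidelity test* applies $U(x)^\dagger$ to a fresh copy of $\psi(y_j)$ and checks for the outcome $0^n$. It returns 1 with probability $F(x,y_j)$. A *variational learner* is a classical randomized algorithm that accesses the circuit and the data only through such tests.

*The model and its training.*—As in the universality proof of Ref. [1], we divide the latent space of the model into $N$ regions, here of equal mass. Region $i$ has its own angle vector $x_i$, which we call an *expert*. Section IV A treats the equivalent tanh network. For $X=(x_1,\dots,x_N)$, the generated ensemble $Q_X$ is uniform on the states $\psi(x_i)$. For pure states, the Wasserstein loss of Ref. [1] is

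$$\mathcal L(X)=\frac1N\min_{\mu}\sum_{i=1}^N\bigl[1-F(x_i,y_{\mu(i)})\bigr], \tag{2}$$

where $\mu$ ranges over matchings, that is, permutations. We minimize $N\mathcal L(X)+\lambda\sum_{i,k}(1-\cos x_{ik})$, whose second term is the periodic form of weight decay. With fresh standard Gaussian vectors $\xi,\xi'$, one iteration is as follows.

1. Set $X'=X+\sigma\xi$.
2. Estimate each $F(x'_i,y_j)$ from $S$ tests, and compute a matching $\hat\mu$ that is optimal for the estimates.
3. With $\hat\mu$ fixed, form an estimate $\hat G$ of the gradient of the objective at $X'$. Use the parameter-shift rule $\partial_kF(x,y)=\frac12[F(x+\frac\pi2e_k,y)-F(x-\frac\pi2e_k,y)]$, with one fresh test for each term.
4. Replace $X$ by $X-h(\hat G+\sigma'\xi')$.

After $T$ iterations, we estimate the loss of every iterate with $S$ tests per pair and return the best iterate.

*Flat circuits.*—Define

$$\kappa(u)=\prod_{k=1}^K\cos^2(u_k/2).$$

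A possibly random ansatz is *$\eta$-flat* if $\mathbb E|F(x,y)-\kappa(x-y)|\le\eta$ for all $x,y$. Our main example is

$$U(x)=R(x^{(L)})V_L\cdots R(x^{(1)})V_1. \tag{3}$$

Each $R$ applies trainable rotations $R_yR_z$ to every qubit, as in Ref. [1], so $K=2nL$. The blocks $V_\ell$ are drawn independently from an approximate unitary 2-design and then frozen.

## III. Global Convergence Theorem for Ensemble Learning

**Theorem 1 (Polynomial-time training of LPQCs).** *Fix $d$. There are a polynomial $p=p(K,\Lambda,1/r_0,1/\varepsilon)$ of degree $O(d)$, and values of $N,S,T,\lambda,h,\sigma,\sigma'$ depending only on its arguments, with the following property. Let $0<\varepsilon<1$, and let the ansatz be $\eta$-flat with $\eta\le1/p$. Choose any anchored $\Lambda$-Lipschitz generator, any prior $r\ge r_0$, and any initial point, independently of the randomness of the ansatz. Then training uses at most $p$ fidelity tests and arithmetic operations, and with probability at least $0.9$ its output satisfies*

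$$\mathcal W_1(Q,Q_X)\le\varepsilon.$$

*Proof sketch.* There are four steps.

1. *Reduction to the kernel* (Sec. III A). A learner with finitely many shots cannot distinguish $F$ from $\kappa$.
2. *Transport potentials* (Sec. III B). Dense samples are joined by short steps. A small gradient therefore limits the variation of the dual potential over the data.
3. *Strict saddles* (Sec. III C). At a stationary point, each expert either fits its target or is far from all the data, and hence from the origin. In the second case there is a direction of negative curvature.
4. *Smoothing* (Sec. III D). The loss has kinks where the matching changes. Negative curvature survives Gaussian smoothing across these kinks, so a standard saddle-escape theorem applies. ∎

### A. Reduction to the Kernel

**Lemma 2 (Deep circuits are flat).** *If the blocks in Eq. (3) come from a 2-design with diamond-norm error $\epsilon_2$, then the ansatz is $\eta$-flat with $\eta=4L\sqrt{2^{-n}+\epsilon_2}$.*

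*Proof.* Let $D=2^n$ and write $R(x^{(\ell)})^\dagger R(y^{(\ell)})=q_\ell I+A_\ell$ with $A_\ell$ traceless. Since $\frac12\operatorname{Tr}[R_y(a)R_z(b)]=\cos\frac a2\cos\frac b2$, cyclicity of the trace gives $\prod_\ell q_\ell^2=\kappa(x-y)$. Also $\|A_\ell\|\le2$ and $\operatorname{Tr}A_\ell A_\ell^\dagger\le D$.

Let $o_\ell$ be the overlap of the two states after $\ell$ layers. Then

$$o_\ell=q_\ell o_{\ell-1}+\langle u|V_\ell^\dagger A_\ell V_\ell|v\rangle,$$

where $u,v$ are unit vectors independent of $V_\ell$. The Haar twirl of $A_\ell\otimes A_\ell^\dagger$ is $\frac{\operatorname{Tr}A_\ell A_\ell^\dagger}{D^2-1}(\mathrm{SWAP}-I/D)$. Pairing it with $|v\rangle\langle u|\otimes|u\rangle\langle v|$ shows that the last term has Haar mean square at most $2/D$. The design error adds at most $4\epsilon_2$. Hence $\mathbb E|o_L-\prod_\ell q_\ell|\le L\sqrt{2/D+4\epsilon_2}$. Passing to squared moduli at most doubles the error. ∎

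Such designs exist on a line in depth $O(\log(n/\epsilon_2))$ [5]. Thus, when $L,\Lambda,1/r_0,1/\varepsilon$ are polynomial in $n$, Theorem 1 applies for all large $n$ with blocks of depth $O(\log n)$.

The *ideal run* of a learner is the run in which each test returns 1 with probability $\kappa(x-y_j)$. It is independent of the ansatz. We write $\mathcal L_0$ for the loss (2) with $\kappa$ in place of $F$.

**Lemma 3 (Transfer).** *For a variational learner making at most $B$ tests on an $\eta$-flat ansatz, the real and ideal runs can be coupled to agree with probability at least $1-B\eta$.*

*Proof.* Use the same internal randomness in both runs, and decide corresponding tests by the same uniform variable. A first disagreement requires this variable to fall between $F$ and $\kappa$ at a query of the ideal run. That query is independent of the ansatz, so each test contributes probability at most $\eta$. ∎

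**Lemma 4 (Kernel estimates).**

*(a) $\|\nabla\kappa\|\le1$, $\|\nabla^2\kappa\|\le\frac12$, and $1-\kappa(u)\le\|u\|^2/4$.*

*(b) Where $\kappa(u)>0$, put $t_k=\tan(u_k/2)$. Then $\nabla\kappa=-\kappa t$ and $\|t\|^2\ge\ln(1/\kappa)$. For every unit vector $v$,*

$$v^\top\nabla^2\kappa\,v\ge\kappa\bigl[(v\cdot t)^2-\tfrac12\|t\|^2-\tfrac12\bigr].$$

*(c) $\partial_k^2\kappa\ge-\kappa/2$ everywhere.*

*Proof.* We have $\kappa(u)=\mathbb E\cos(\omega\cdot u)$, where the $\omega_k$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Since $\mathbb E(\omega\cdot v)^2=\|v\|^2/2$, this gives (a).

For (b), note that $1/\kappa=\prod_k(1+t_k^2)\le e^{\|t\|^2}$ and $\nabla^2\kappa=\kappa[tt^\top-\frac12\operatorname{diag}(1+t_k^2)]$.

For (c), write $\kappa=A(1+\cos u_k)/2$ with $A\ge0$ independent of $u_k$. Then $-\partial_k^2\kappa=\frac12A\cos u_k\le\kappa/2$. ∎

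### B. Transport Potentials on Connected Data

Let $0<\zeta\le1$. A list $y_1,\dots,y_N$ is *$\zeta$-linked* if some $\|y_j\|\le\zeta/2$, and any two indices are joined by a chain of distinct indices $j_0,\dots,j_m$ with

$$\sum_{a=1}^m\|y_{j_a}-y_{j_{a-1}}\|^2\le\zeta^2.$$

**Lemma 5 (Dense samples are linked).** *Divide $[0,1]^d$ into $M^d$ equal cubes, where $M\ge4d^2\Lambda^2/\zeta^2$. If every cube contains some $z_j$, then $(f(z_j))_j$ is $\zeta$-linked for every anchored $\Lambda$-Lipschitz $f$. Some cube is empty with probability at most $M^d\exp(-Nr_0M^{-d})$.*

*Proof.* Join two samples through face-adjacent cubes, using at most $dM$ steps of length at most $2\sqrt d/M$. The squared steps of the images sum to at most $4d^2\Lambda^2/M\le\zeta^2$. A sample in the cube of $z_0$ has an image of norm at most $\Lambda\sqrt d/M\le\zeta/2$. The last claim is a union bound. ∎

**Lemma 6 (Chain inequality).** *Let $c_{ij}=1-\kappa(x_i-y_j)$, and let $\mu$ be an optimal matching. Put $g_i=\nabla\kappa(x_i-y_{\mu(i)})$ and $\|g\|^2=\sum_i\|g_i\|^2$. If the data are $\zeta$-linked, then*

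$$c_{i\mu(i)}\le c_{ij}+\zeta\|g\|+\zeta^2/4\qquad\text{for all } i,j. \tag{4}$$

*If the experts are also $\zeta$-linked, then*

$$\mathcal L_0(X)\le 2\zeta\|g\|+3\zeta^2/4. \tag{5}$$

*Proof.* Linear programming duality gives potentials with $a_i+b_j\le c_{ij}$ for all $i,j$, and with equality when $j=\mu(i)$. For $j=\mu(i)$ and any $j'$, Lemma 4(a) gives

$$b_{j'}-b_j\le c_{ij'}-c_{ij}\le\|g_i\|\,\|y_{j'}-y_j\|+\tfrac14\|y_{j'}-y_j\|^2.$$

Sum this along a chain. Distinct data indices are matched to distinct experts, so the Cauchy–Schwarz inequality yields

$$\max_j b_j-\min_j b_j\le\zeta\|g\|+\zeta^2/4.$$

Equation (4) follows from $c_{i\mu(i)}=a_i+b_{\mu(i)}\le c_{ij}+b_{\mu(i)}-b_j$.

If the experts are linked, the same bound holds for $a$, because the two partial gradients of $\kappa(x-y)$ have equal norms. Choose $i_0,j_0$ with $\|x_{i_0}\|,\|y_{j_0}\|\le\zeta/2$. Then $a_{i_0}+b_{j_0}\le c_{i_0j_0}\le\zeta^2/4$. Adding the two oscillation bounds proves (5). ∎

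### C. Poor Stationary Points Are Strict Saddles

Fix a tolerance $0<\nu<1$, and set

$$J=NK,\qquad \lambda=\frac{e^{-26}\nu}{\sqrt J},\qquad \delta=\frac{\lambda}{100},\qquad\sigma=\frac{\lambda\delta}{500J}. \tag{6}$$

The ideal objective is $\Phi=\min_\mu\Phi_\mu$, where

$$\Phi_\mu(X)=\sum_i\bigl[1-\kappa(x_i-y_{\mu(i)})\bigr]+\lambda\sum_{i,k}(1-\cos x_{ik}).$$

Each $\Phi_\mu$ satisfies $0\le\Phi_\mu\le3J$, $\|\nabla\Phi_\mu\|\le2\sqrt N$, and $\|\nabla^2\Phi_\mu\|\le1$.

A *stall near $X$* is a pair $(X',\mu)$ such that $\|X'-X\|\le\delta$, the matching $\mu$ is optimal at $X'$, and $\|\nabla\Phi_\mu(X')\|\le\delta$. The matching may change at every iteration, so we need one escape direction that works for all stalls at once.

**Lemma 7 (A common escape direction).** *Suppose that the data are $1$-linked and $\mathcal L_0(X)>\nu$. There is a unit vector $v\in\mathbb R^J$ such that every stall $(X',\mu)$ near $X$ satisfies*

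$$v^\top\nabla^2\Phi_\mu(X')\,v\le-\lambda/10.$$

*Proof.* We may assume that a stall exists.

*Step 1: Each expert is fitted or stray.* At a stall, write $\kappa_i=\kappa(x_i'-y_{\mu(i)})$ and $g_i=\nabla\kappa(x_i'-y_{\mu(i)})$. The $i$th block of $\nabla\Phi_\mu(X')$ is $-g_i+\lambda\sin x_i'$, with the sine taken entrywise. Therefore

$$\|g_i-\lambda\sin x_i\|\le2\delta=\lambda/50,\qquad \|g\|\le\lambda\sqrt J+\delta\le e^{-25}\nu. \tag{7}$$

By Lemma 4(b), $\kappa_i^2\ln(1/\kappa_i)\le\|g_i\|^2\le e^{-50}$. This excludes $\kappa_i\in[e^{-25},\frac12]$.

If $\kappa_i>\frac12$, call the expert *fitted*. Then $1-\kappa_i\le\ln(1/\kappa_i)\le4\|g_i\|^2\le\nu/100$, and so

$$\kappa(x_i-y_{\mu(i)})\ge1-\nu/50. \tag{8}$$

If $\kappa_i<e^{-25}$, call it *stray*. Equation (4), applied at $X'$, then gives

$$\kappa(x_i-y_j)\le e^{-25}+\|g\|+\tfrac14+\delta\le0.3\qquad\text{for all } j. \tag{9}$$

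Since $\mathcal L_0(X)>\nu$, Eq. (8) cannot hold for every expert. Fix an expert $i$ that is stray at some stall. Equations (8) and (9) concern the center $x_i$ and are incompatible, so this expert is stray at every stall. We choose $v$ in its block, as a function of $x_i$ alone.

*Step 2: The case $\|\sin x_i\|\ge\frac12$.* Take $v=\sin x_i/\|\sin x_i\|$. At any stall, Eq. (7) gives $\|g_i\|\ge0.48\lambda$, and the sine of the angle between $v$ and $g_i$ is at most $0.04$. The gradient of $\kappa$ vanishes at its zeros, so $\kappa_i>0$. The vector $t=-g_i/\kappa_i$ satisfies $(v\cdot t)^2\ge0.99\|t\|^2$, and $\|t\|\ge5$ by Lemma 4(b). The same lemma gives

$$v^\top\nabla^2\kappa\,v\ge\|g_i\|\Bigl(0.49\|t\|-\frac1{2\|t\|}\Bigr)\ge2.35\,\|g_i\|>1.1\lambda.$$

This term enters $\Phi_\mu$ with a minus sign, while the penalty contributes at most $\lambda$.

*Step 3: The case $\|\sin x_i\|<\frac12$.* Suppose that $\cos x_{ik}>0$ for all $k$. Modulo $2\pi$, we would have $\|x_i\|\le\frac\pi2\|\sin x_i\|<0.8$. Some data point has $\|y_j\|\le\frac12$, so $\kappa(x_i-y_j)\ge1-1.3^2/4>0.3$. This contradicts (9).

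Hence $\cos x_{ik}\le-\sqrt3/2$ for some $k$, and we take $v=e_k$. At any stall, $\kappa_i\le\|g_i\|/5\le0.104\lambda$. By Lemma 4(c), the curvature along $v$ is at most $\kappa_i/2+\lambda(\cos x_{ik}+\delta)<-\lambda/10$. ∎

### D. Smoothing across Changes of Matching

Let $\bar\Phi(X)=\mathbb E\,\Phi(X+\sigma\xi)$. We use the Maurey–Pisier inequality [6]: for a smooth vector-valued map $H$ and independent standard Gaussians $\xi,\xi'$,

$$\mathbb E\|H(\xi)-\mathbb EH(\xi)\|\le\tfrac\pi2\,\mathbb E\|DH(\xi)\,\xi'\|.$$

**Lemma 8 (Second-order stationarity suffices).** *Suppose that the data are $1$-linked. If $\|\nabla\bar\Phi(X)\|\le\sigma$ and $\nabla^2\bar\Phi(X)\succeq-\frac{\lambda}{100}I$, then $\mathcal L_0(X)\le\nu$.*

*Proof.* The function $\Psi(W)=\frac12\|W\|^2-\Phi(X+W)$ is a maximum of convex functions, hence convex. Suppose first that it is smooth, and apply the inequality to $H(\xi)=\nabla\Psi(\sigma\xi)$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so

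$$\mathbb E\|\nabla\Psi(\sigma\xi)-\mathbb E\nabla\Psi(\sigma\xi)\|\le\tfrac\pi2\sigma\operatorname{Tr}\bigl[I-\nabla^2\bar\Phi(X)\bigr].$$

For the actual $\Psi$, convolve $\Phi$ with a Gaussian whose width tends to zero. Convexity is preserved, and the gradients of the mollified $\Phi$ converge boundedly almost everywhere, so the inequality passes to the limit. By hypothesis, its right side is at most $2\sigma J$.

Put $X'=X+\sigma\xi$. Since $\mathbb E\nabla\Psi(\sigma\xi)=-\nabla\bar\Phi(X)$, we obtain

$$\mathbb E\|\nabla\Phi(X')\|\le\sigma\sqrt J+2\sigma J+\sigma\le4\sigma J.$$

Let $\mu$ be the first optimal matching at $X'$ in a fixed order. Almost surely $\nabla\Phi(X')=\nabla\Phi_\mu(X')$. By Markov's inequality, $(X',\mu)$ fails to be a stall with probability at most $5\sigma J/\delta=\lambda/100$.

Suppose that $\mathcal L_0(X)>\nu$, and take $v$ from Lemma 7. We have $\Phi\le\Phi_\mu$, with equality at $X'$. Every centered second difference of $\Phi$ at $X'$ is therefore at most that of $\Phi_\mu$. Taking expectations and letting the increment tend to zero gives

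$$v^\top\nabla^2\bar\Phi(X)v\le\mathbb E\,v^\top\nabla^2\Phi_\mu(X')v\le-\frac\lambda{10}\Bigl(1-\frac\lambda{100}\Bigr)+\frac\lambda{100}<-\frac\lambda{100}.$$

This contradicts the hypothesis. ∎

### E. Proof of the Convergence Theorem

We use the following form of the theorem of Jin *et al.* on perturbed stochastic gradient descent [7, Sec. 4].

> Let a function on $\mathbb R^J$ take values in $[0,\Delta]$ and have an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Suppose that $\hat G$ is an unbiased gradient estimate whose error has norm at most $B$. For $0<\beta\le\ell^2/\rho$, there are $h,\sigma',T$, with $T$ and $1/\sigma'$ polynomially bounded in $J,\Delta,\ell,\rho,B,1/\beta$, for which the following holds. From any initial point, the iteration $X\leftarrow X-h(\hat G+\sigma'\xi')$ visits within $T$ steps, with probability at least $0.99$, a point whose gradient norm is at most $\beta$ and whose Hessian is at least $-\sqrt{\rho\beta}\,I$.

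*Proof of Theorem 1.*

**(i) The sample.** Let $Q_Y$ be uniform on the data states. Couple $Q$ and $Q_Y$ as far as possible within the cubes of Lemma 5. By Eq. (1) and the usual bound on empirical total variation,

$$\mathbb E\,\mathcal W_1(Q,Q_Y)\le\frac{\Lambda\sqrt{Kd}}{2M}+\frac12\sqrt{M^d/N}.$$

We can thus choose $M$, and then a polynomial $N$ of degree $O(d)$, so that with probability at least $0.98$ the data are $1$-linked and $\mathcal W_1(Q,Q_Y)\le\varepsilon/2$. Set $\nu=\varepsilon^2/16$ and use the parameters (6). Steps (ii)–(iv) concern the ideal run on such data.

**(ii) Bias from the estimated matching.** Gaussian integration by parts shows that $\bar\Phi$ has the Lipschitz constants $\ell=2\sqrt N/\sigma$ and $\rho=4\sqrt N/\sigma^2$.

Each estimated fidelity has mean absolute error at most $1/(2\sqrt S)$. Hence

$$\mathbb E[\Phi_{\hat\mu}(X')-\Phi(X')]\le\chi:=N^2/\sqrt S.$$

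Given $X'$ and $\hat\mu$, the estimate $\hat G$ has mean $\nabla\Phi_{\hat\mu}(X')$, and $\|\hat G\|\le\sqrt J$. For any fixed $W$,

$$\Phi(X'+W)\le\Phi_{\hat\mu}(X')+\nabla\Phi_{\hat\mu}(X')\cdot W+\tfrac12\|W\|^2.$$

Take expectations and compare with the bound $\bar\Phi(X+W)\ge\bar\Phi(X)+\nabla\bar\Phi(X)\cdot W-\frac\ell2\|W\|^2$. The bias $b(X)=\mathbb E\hat G-\nabla\bar\Phi(X)$ then satisfies $-b\cdot W\le\chi+\ell\|W\|^2$. Choosing $W=-b/(2\ell)$ gives $\|b\|\le2\sqrt{\ell\chi}$.

**(iii) Escape from the saddles.** Consider the auxiliary iteration that uses the unbiased estimate $\hat G-b(X)$. Apply the quoted theorem to $\bar\Phi$, with

$$\Delta=3J,\qquad B=2\sqrt J,\qquad\beta=\min\{\sigma,\lambda^2/(10^4\rho)\}.$$

By Lemma 8, with probability at least $0.99$ this iteration visits a point with $\mathcal L_0\le\nu$.

Because of the added noise $\sigma'\xi'$, removing the bias changes one transition by at most $\|b\|/(2\sigma')$ in total variation. The laws of the two trajectories thus differ by at most $T\sqrt{\ell\chi}/\sigma'$. None of $T,\ell,\sigma'$ depends on $S$, so a polynomial $S$ makes this at most $0.01$.

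**(iv) Selection of the output.** The errors of the $T+1$ final loss estimates have total expectation at most $(T+1)\chi$. Increase $S$ so that this is at most $\nu/100$. With probability at least $0.99$ every error is at most $\nu$, and then the selected point has $\mathcal L_0(X)\le3\nu$.

**(v) Return to the circuit.** The number of tests and the cost of solving the assignment problems are fixed polynomials in $N,K,1/\varepsilon$. Choose $p$ at least 100 times their sum and at least $100/\nu$. By Lemma 3, the real and ideal runs agree with probability at least $0.99$.

The ideal output and its ideal optimal matching are independent of the ansatz. With probability at least $0.99$, the average of $|F-\kappa|$ over the matched pairs is therefore at most $100\eta\le\nu$. Then $\mathcal L(X)\le4\nu$, and Jensen's inequality gives $\mathcal W_1(Q_X,Q_Y)\le\sqrt{4\nu}=\varepsilon/2$.

The failure probabilities sum to at most $0.07$, and the triangle inequality finishes the proof. ∎

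## IV. Practical Implementation

### A. Neural-Network Generators

Theorem 1 also holds when the trained variables are the output weights of a tanh network. Take a uniform prior on the modes $u=1,\dots,N$, and the generator

$$f_w(u)=\sum_{a=1}^N w_a\tanh\bigl[\ln(4N)\,(u-a+\tfrac12)\bigr].$$

Then $X=Hw$, where the $N\times N$ matrix $H$ is entrywise within $1/(2N)$ of the matrix $\operatorname{sign}(i-a+\frac12)$. The sign matrix is inverted by $w_1=(x_1+x_N)/2$ and $w_i=(x_i-x_{i-1})/2$ for $i\ge2$, so its inverse has norm at most 1. The singular values of $H$ therefore lie in $[\frac12,N]$.

Run the iteration on $w$ with the gradient estimate $H^\top\hat G$. The function $w\mapsto\bar\Phi(Hw)$ has polynomial Lipschitz constants. Its two stationarity conditions imply those for $\bar\Phi$, with losses of factors 2 and 4. The proof in Sec. III E then applies with rescaled parameters.

For networks with all layers trained, we bound the squared angle gradient, which is the quantity studied in Ref. [1]. This bound needs neither noise nor a penalty.

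**Theorem 9 (Gradient bound along the trajectory).** *Let $0<\nu<1$ and $\zeta=\sqrt{\nu/2}$. Fix data latents $z_1,\dots,z_N$ and model latents $u_1,\dots,u_N$, each list meeting every cube of Lemma 5. Suppose that a variational learner makes at most $T$ tests on an $\eta$-flat ansatz and visits at most $T$ generators $f_w$, all anchored and $\Lambda$-Lipschitz. With probability at least $1-150\,TN^3K^2\eta/\nu$, every visited generator with $\mathcal L\ge\nu$ satisfies*

$$\frac1N\sum_i\|\nabla_xF(x_i,y_{\mu(i)})\|^2\ge\frac{\nu}{8N},$$

*where $x_i=f_w(u_i)$ and $\mu$ is any optimal matching.*

*Proof.* Put $\eta'=\nu/(48NK)$. At each iterate, consider the $N^2(2K+1)$ fidelities $F(x_i,y_j)$ and $F(x_i\pm\frac\pi2e_k,y_j)$. By Lemma 3 and Markov's inequality, with the stated probability all of them are within $\eta'$ of their ideal values.

Both lists of angles are $\zeta$-linked. Repeat the proof of Eq. (5) with the potentials of the real costs. Each chain step acquires an error of at most $2\eta'$, and the pair $(i_0,j_0)$ contributes $\eta'$. By the parameter-shift rule, the ideal gradient differs from the real gradient $\tilde g$ by at most $\eta'\sqrt{NK}$. Hence

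$$\mathcal L\le2\zeta\|\tilde g\|+\tfrac34\zeta^2+6NK\eta'=2\zeta\|\tilde g\|+\nu/2.$$

If $\mathcal L\ge\nu$, this gives $\|\tilde g\|^2\ge\nu/8$. ∎

A bias-free tanh network of constant depth and polynomial size is anchored, and has polynomial $\Lambda$ whenever its weights are polynomially bounded. A polynomial $N$ then suffices.

### B. Arbitrary Ansätze

The chain argument does not depend on flatness. For any ansatz, it converts the ability to refine a good approximation into the ability to train from any starting point, provided that the cost is capped.

Let $\phi_1,\dots,\phi_N$ be pure states, let $c_j(x)=1-|\langle\phi_j|\psi(x)\rangle|^2$, and let $0<\tau\le1$. We assume two conditions.

1. *Local trainability.* If $c_j(x)\le2\tau$, then $\|\nabla c_j(x)\|^2\ge\gamma c_j(x)$.
2. *Connectivity.* Each $\phi_j$ ends a sequence $\psi(0),\phi_{j_1},\dots,\phi_{j_m}$ with distinct indices, whose consecutive infidelities sum to at most $\tau/4$.

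For example, the kernel $\kappa$ satisfies the first condition with $\tau=\gamma=\frac14$, by Lemma 4(b). Let $\|x\|_{\mathbb T}$ be the distance from $x$ to $2\pi\mathbb Z^K$, put $\alpha=\tau/(\pi^2K)$, and define

$$\Xi(X)=\min_\mu\sum_i\min\bigl\{c_{\mu(i)}(x_i),\ \tau+\alpha\|x_i\|_{\mathbb T}^2\bigr\}.$$

This is a minimum of smooth branches, indexed by the matching, the choice in each term, and the lattice points.

**Theorem 10 (Local trainability implies global trainability).** *Let $\gamma'=\min\{\gamma,8\alpha^2/K\}$. At every $X$, the gradient $G$ of any minimizing branch satisfies*

$$\|G\|^2\ge\frac{\gamma'}{4N}\,\Xi(X).$$

*Each exact gradient step $X\leftarrow X-G/K$ multiplies $\Xi$ by at most $1-\gamma'/(8NK)$. Once $\Xi<\tau$, the uncapped loss is at most $\Xi/N$.*

*Proof.* Call an expert *active* if the branch charges it $c_{\mu(i)}(x_i)$, and *idle* otherwise. Each charge is at most $2\tau$. If $C$ is the total charge of the active experts, then

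$$\|G\|^2\ge\gamma C+4\alpha^2\sum_{i\text{ idle}}\|x_i\|_{\mathbb T}^2.$$

This proves the inequality when no expert is idle.

Otherwise, take a sequence from the second condition that ends at a state matched to an idle expert. Cut it at the first such state $\phi_{j_m}$, and let $i$ be that state's expert. Reassign $i$ to $j_1$, and the expert of $j_a$ to $j_{a+1}$ for $a<m$. Charge all these experts their infidelities.

Let $\iota_1,\dots,\iota_m$ be the consecutive infidelities of the sequence. The square root of the infidelity is a metric, so, using Eq. (1),

$$c_{j_{a+1}}(x)\le2c_{j_a}(x)+2\iota_{a+1},\qquad c_{j_1}(x_i)\le\tfrac K2\|x_i\|_{\mathbb T}^2+2\iota_1.$$

The reassignment cannot lower the total charge. Therefore $\tau\le\frac K2\|x_i\|_{\mathbb T}^2+C+\tau/2$, and so $\|G\|^2\ge\gamma'\tau/2$. Since $\Xi\le2\tau N$, the inequality follows.

By the parameter-shift rule, every second partial derivative of $c_j$ is at most $\frac12$ in modulus. Each branch thus has Hessian norm at most $K$, and the step lowers $\Xi$ by at least $\|G\|^2/(2K)$. Finally, $\Xi<\tau$ rules out idle experts. ∎

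## V. Demonstration of the Separation

We now exhibit ensembles covered by Theorem 1 whose members cannot be trained individually. Let $d$ divide $K$, and split the angles into $d$ equal groups, with $a(k)$ the group of angle $k$. For uniformly random signs $s\in\{\pm1\}^K$, take the uniform prior and

$$f_s(z)_k=\tfrac\pi2\,s_k\,z_{a(k)}.$$

This generator is anchored, with $\Lambda=\frac\pi2\sqrt{K/d}$.

**Theorem 11 (Lower bounds).** *Consider any variational learner that makes at most $T$ tests on an $\eta$-flat ansatz.*

*(a) If its only data state is $\psi(f_s(z))$ for a fixed $z$, then its output $x$ satisfies*

$$\mathbb E\,F(x,f_s(z))\le(T+1)\bigl(e^{-K\|z\|^2/(2d)}+\eta\bigr).$$

*(b) If it has any number of independent samples of $Q$ and outputs an ensemble $\hat Q$ supported on at most $T$ angle vectors, then*

$$\mathbb E\,\mathcal W_1(Q,\hat Q)\ge1-2T\Bigl[\Bigl(\frac{\pi d}{2K}\Bigr)^{d/2}+\eta\Bigr].$$

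*Proof.* For fixed $x$ and $z$,

$$\mathbb E_s\,\kappa(x-f_s(z))=\prod_k\frac{1+\cos x_k\cos(\pi z_{a(k)}/2)}2\le\prod_k\cos^2\frac{\pi z_{a(k)}}4\le e^{-K\|z\|^2/(2d)}.$$

The integral of the right side over $[0,1]^d$ is at most $(\pi d/2K)^{d/2}$. Let $q$ be the pointwise bound plus $\eta$ in case (a), and the integrated bound plus $\eta$ in case (b).

Consider the null run, in which every test is answered by 0. Its queries and output are independent of $s$, of the sampled latents, and of the ansatz. The real run therefore departs from it with probability at most $Tq$. Each angle vector output by the null run has expected fidelity at most $q$ with the target state in (a), or with a fresh member of $Q$ in (b).

This proves (a). Part (b) follows from $\mathcal W_1(Q,\hat Q)\ge1-\mathbb E_z\max_iF(x_i,f_s(z))$. ∎

Take the circuit (3) with polynomial $L$ and $\epsilon_2\le2^{-n}$, and fix $d$ and $\varepsilon\le\frac12$. Every member with $\|z\|\ge\frac12$ needs $2^{\Omega(n)}$ tests on its own. The whole ensemble is learned with $K^{O(d)}$ tests, and $\Omega(K^{d/2})$ are necessary. The exponent of the training cost is thus set by the latent dimension, a precise form of the dependence conjectured in Ref. [1].

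Updating the matching is essential. If the matching is fixed in advance, each expert sees only one data state, and part (a) applies. Appendix A gives a cryptographic separation that covers all efficient quantum algorithms.

## VI. Related Works and Discussion

Tezuka, Uno, and Yamamoto [3] introduced optimal transport losses for quantum ensembles, together with the loop of cost estimation, matching, and parameter-shift updates. They adopted a local cost to avoid vanishing gradients. Theorem 1 shows that the global fidelity cost can be trained at any polynomial depth. The guarantees of Refs. [1,4] concern gradients at selected parameter distributions and do not give convergence.

The closest quantum results concern warm starts. References [8–10] establish large gradients near a previous solution. Žunkovič *et al.* [11] prove that gradient descent tracks an adiabatic path under gap, representability, and nondegeneracy assumptions. Their optimizer receives an ordered path and starts at its solved endpoint. The idea of passing a solution between neighboring targets belongs to this literature, and an explicit search over warm starts could also exploit our hypotheses. Our contribution is that the ordinary ensemble loss does this by itself, from any initial point and with unordered data.

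In classical optimization, Mérigot, Santambrogio, and Sarrazin [12] prove a Polyak–Łojasiewicz-type inequality for point clouds under the quadratic transport cost. That cost is convex and has no plateau. Chizat and Bach [13] prove qualitative global convergence in a many-particle limit. Our reassignment step is the augmenting path of matching theory [14], and the strict-saddle strategy follows Refs. [7,15]. Haug and Kim [16] observed that circuit fidelities are approximately Gaussian in the parameters, which anticipates the form of Lemma 2. Theorem 11(a) is in the spirit of known query lower bounds for variational learning [17].

Several limitations remain. We treat pure, realizable targets, and each sampled state must be available in polynomially many copies. The constants and exponents are large and have not been optimized. For the ansatz of Ref. [1] with no frozen blocks, we have only the conditional Theorem 10. For narrow networks with trained hidden layers, Theorem 9 bounds the angle gradient but does not prove convergence of the weights.

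## Appendix A: A Cryptographic Separation

**Proposition 12.** *Assume that quantum-secure injective one-way functions exist. There are a polynomial-size $0$-flat ansatz and a random anchored target, with $d=1$, a uniform prior, and $\Lambda=O(\sqrt K)$, that places 99% of its mass on one state. Given the ansatz and copies of that state alone, no polynomial-time quantum algorithm outputs a circuit that prepares it with non-negligible expected fidelity.*

*Proof.* The assumption supplies two standard primitives. The first is the hard-core-bit commitment $\mathrm{Com}(k;\varrho)$ [18], which is injective in $(k,\varrho)$ and computationally hides $k$. The second is a family of pseudorandom phase states $|\chi_k\rangle$ [19], which can be prepared coherently from $k$. Polynomially many copies of $|\chi_k\rangle$ are computationally indistinguishable from copies of a Haar-random state.

For $b=(k,\varrho)$, the states $|\phi_b\rangle=|\mathrm{Com}(k;\varrho)\rangle|\chi_k\rangle$ are orthonormal. Let $V|b\rangle|0\rangle=|b\rangle|\phi_b\rangle$, and define

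$$U(\theta,\vartheta)=R_y(\vartheta)\,V\,R_y(\theta),$$

where both rotation layers act on every qubit of the first register. Write $R_y(\theta)|0\rangle=\sum_b a_\theta(b)|b\rangle$. Orthonormality gives

$$\langle\psi(\theta,\vartheta)|\psi(\theta',\vartheta')\rangle=\sum_b a_\theta(b)a_{\theta'}(b)\,\langle b|R_y(\vartheta'-\vartheta)|b\rangle=\prod_l\cos\frac{\theta_l-\theta'_l}2\cos\frac{\vartheta_l-\vartheta'_l}2.$$

The ansatz is therefore $0$-flat. For uniformly random $b$, take $f(z)=\pi\min\{100z,1\}\,(b,b)$. When $z\ge0.01$, the generated state is $|0\rangle|\phi_b\rangle$ up to a sign.

Suppose that an algorithm achieves non-negligible fidelity with this state. A swap test between the last register of its output and a fresh copy of $|\chi_k\rangle$ then has non-negligible bias. Replace the commitment by a commitment to zero, and then replace $|\chi_k\rangle$ by a Haar-random state. Each replacement changes the bias negligibly. However, a classical description computed from $m$ copies of a Haar-random state in dimension $D$ achieves expected fidelity at most $(m+1)/(m+D)$. This is negligible, a contradiction. ∎

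Theorem 1 learns these ensembles in polynomial time. The same construction shows that its two structural hypotheses cannot simply be dropped, for any efficient algorithm. The constant generator $f\equiv\pi(b,b)$ is Lipschitz but not anchored, and the generator that jumps from $0$ to $\pi(b,b)$ at $z=0.01$ is anchored but not continuous. Learning either ensemble would contradict Proposition 12.
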